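# A Counterexample and a Short Convergence Proof for an Extended Nonmonotone Trust-region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Esmaeili and Rahpeymaii state that the gradients generated by their extended nonmonotone trust-region method tend to zero under classical assumptions. We show that this is false as stated: with their parameter values, the method can cycle through four noncritical points of a strongly convex function. We then give a short proof of a corrected theorem. Besides the classical assumptions and a Lipschitz condition on the gradient, it requires that the reference value exceed the maximum of the recent function values by at most a summable amount. In particular, under the original assumptions, which include a bounded level set, the conclusion holds for the unchanged method whenever $f(x_0)\le0$. It holds for any value of $f(x_0)$ if the reference value is capped at that maximum. The proof is one telescoping lemma, used twice.

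**Keywords:** Unconstrained optimization, Trust-region method, Nonmonotone technique, Global convergence, Counterexample.

**2010 Mathematics subject classification:** 90C30, 90C26, 65K05.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

for a smooth function $f$. At an iterate $x_k$, a trust-region method finds a trial step $d_k$ by solving, perhaps approximately,

$$\min\ m_k(x_k+d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta_k, \tag{1.2}$$

where $f_k:=f(x_k)$, $g_k:=\nabla f(x_k)$, $B_k$ is symmetric and the norm is Euclidean. The step is judged by the ratio

$$\rho_k:=\frac{T_k-f(x_k+d_k)}{p_k},\qquad p_k:=m_k(x_k)-m_k(x_k+d_k), \tag{1.3}$$

in which $T_k\ge f_k$ is a reference value. The monotone method has $T_k=f_k$.

Larger reference values go back to Grippo et al. [9], whose line search uses

$$f_{l(k)}:=\max_{0\le j\le n(k)}f_{k-j},\qquad n(0)=0,\quad 0\le n(k)\le\min\{n(k-1)+1,N\}. \tag{1.4}$$

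Deng et al. [7] carried this idea over to trust regions. Ahookhosh & Amini [1] used $R_k:=f_k+\eta_k(f_{l(k)}-f_k)$ with $\eta_k\in[0,1]$. Kimiaei et al. [10] allowed weights greater than one by setting

$$\widehat R_k:=f_k+\widehat\eta_k(f_{l(k)}-f_k),\qquad 
\widehat\eta_k:=\begin{cases}\eta_k|f_{l(k)}/f_k|,&f_k\ne0,\\ \eta_k,&f_k=0.\end{cases} \tag{1.5}$$

Their main result [10, Theorems 3.8 and 3.9] asserts that $T_k=\widehat R_k$ gives $\liminf\|g_k\|=0$, and indeed $\|g_k\|\to0$.

The usual proof of such a result has three stages; see [1] and Ahookhosh & Ghaderi [2].

- A backward induction through the memory, taken from [9], shows that $f_k$ and $f_{l(k)}$ have the same limit.
- A study of the radius gives $\liminf\|g_k\|=0$.
- The two-subsequence argument of Thomas [13], see also [5, Theorem 6.4.6], turns the lower limit into a limit.

In [10], the first stage is carried out separately on three index sets.

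**The theorem of [10] is false as stated**, as Proposition 2.1 shows, so it cannot be proved without a correction. We prove its full conclusion under the assumptions of [10] when $f(x_0)\le0$. This can always be arranged by subtracting a constant from $f$, and no positive number can replace $0$ here. The result follows from a theorem on reference values with summable excess over $f_{l(k)}$. Our proof needs no backward induction, no convergence of $\{f_k\}$ and no pair of subsequences. One summability lemma, applied to the radii, gives the lower limit. Applied again, it shows that $\|g_k\|^2$ has summable increments and hence a limit.

The ingredients have precedents. The closest is Dai's analysis of the max-type line search [6], which combines a decrease over blocks of iterations with a bound $\|g_{k+1}\|\le K\|g_k\|$. Ding et al. [8] exploit the bounded growth of the step size to build a merit function for max-type direct search. Deriving a contradiction from summable radii goes back to Powell [12]. Summable additions to $f_{l(k)}$ appear in La Cruz et al. [11]. Summing the increments of the squared gradient norm is a known device for stochastic gradient methods [3]. Our counterexample adapts the four-point secant cycle of Burdakov et al. [4] so that it passes the test based on (1.5).

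Section 2 gives the algorithm and the counterexample. Section 3 contains the convergence proof, and Section 4 concludes.

## 2. Motivation and Algorithmic Structure

We state the method for a general reference value. The method NMTRN of [10] is the case $T_k=\widehat R_k$, with a quasi-Newton update of $B_k$. Since we study limits, the stopping tolerance is zero.

**Algorithm 1.**

**(S.0)** Choose $x_0$, $B_0$, $\delta_0>0$, an integer $N\ge1$, $0<\mu_1\le\mu_2\le\mu_3<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Put $k:=0$.

**(S.1)** Stop if $g_k=0$.

**(S.2)** Compute $d_k$ from (1.2), a reference value $T_k\ge f_k$, and $\rho_k$ from (1.3).

**(S.3)** Put $x_{k+1}:=x_k+d_k$ if $\rho_k\ge\mu_1$, and $x_{k+1}:=x_k$ otherwise.

**(S.4)** Put

$$\delta_{k+1}:=\begin{cases}\gamma_1\delta_k,&\rho_k<\mu_1,\\ \gamma_2\delta_k,&\mu_1\le\rho_k<\mu_2,\\ \delta_k,&\mu_2\le\rho_k<\mu_3,\\ \min\{\gamma_3\delta_k,\delta_0\},&\rho_k\ge\mu_3.\end{cases} \tag{2.1}$$

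**(S.5)** Choose $B_{k+1}$, increase $k$ by one and return to (S.1).

Let $\mathcal S:=\{k\mid\rho_k\ge\mu_1\}$ be the set of successful iterations. By (2.1), $\delta_k\le\delta_0$ and $\delta_{k+1}\le\gamma_3\delta_k$ for all $k$.

When $\widehat\eta_k>1$, NMTRN may accept a return to the largest stored function value. The next result shows that this can happen forever. We write $t_+:=\max\{t,0\}$.

**Proposition 2.1.** *Let $0<\eta\le1$, and suppose that $\eta_k\ge\eta$ and $n(k)\ge1$ for $k\ge1$. Apply NMTRN to*

$$f(x):=\frac{(|x|+10)^2}{12}+\frac5{36}(2-|x|)_+^3-12+6\eta,\qquad x\in\mathbb R,$$

*with $x_0=8$, $B_0=\frac12$, $\delta_0=10$, exact solutions of (1.2), and the secant update $B_{k+1}=(g_{k+1}-g_k)/(x_{k+1}-x_k)$. Then $f$ is a strongly convex $\mathcal C^2$ function with Lipschitz gradient, and the iterates are*

$$8,\ 2,\ -8,\ -2,\ 8,\ 2,\ \dots$$

*for every admissible choice of the $\mu_i$ and $\gamma_i$. In particular, $|g_k|\ge2$ for all $k$.*

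*Proof.* The function is even, and $f'(x)=\frac{x+10}6-\frac5{12}(2-x)_+^2$ for $x>0$. This tends to $0$ as $x\downarrow0$. Hence $f\in\mathcal C^2$, with

$$f''(x)=\tfrac16+\tfrac56(2-|x|)_+\in\left[\tfrac16,\tfrac{11}6\right].$$

Moreover,

$$f(2)=6\eta,\qquad f(8)=6\eta+15,\qquad f'(2)=2,\qquad f'(8)=3.$$

Suppose that $(x_k,B_k,\delta_k)=(8,\frac12,10)$ and that all earlier iterates lie in $\{\pm2,\pm8\}$. Then $d_k=-6$, $p_k=9$ and $\rho_k=15/9>1$. Therefore

$$(x_{k+1},B_{k+1},\delta_{k+1})=(2,\tfrac16,10).$$

The next model has its unconstrained minimum at $d=-12$, so $d_{k+1}=-10$ and $p_{k+1}=35/3$. Since $f_{l(k+1)}=6\eta+15$, we have $\widehat\eta_{k+1}\ge\eta\cdot15/(6\eta)=5/2$. Thus

$$\rho_{k+1}=\frac{15(\widehat\eta_{k+1}-1)}{35/3}\ge\frac{27}{14}>1,$$

and $(x_{k+2},B_{k+2},\delta_{k+2})=(-8,\frac12,10)$. Symmetry and induction finish the proof. □

This run satisfies all the assumptions of [10]. The level set is bounded, and (H0)–(H3) below hold with $\beta=M=\frac12$ and $\sigma=5$. It also fits the implementation in [10, Section 4]. There $\delta_0=10$, and the rule for the weights gives $\eta_k=\frac12$ for $k\ge1$ along this run. In one dimension, the limited memory BFGS update is the secant update and the Steihaug–Toint step is exact.

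Thus Theorems 3.8 and 3.9 of [10] both fail. So does Lemma 3.4(b) of [10], on which they rest: every odd $k$ belongs to the set $\mathcal I_2$ of that lemma, but $f_{l(k)}-f_k=15$.

For given weights $\eta_k$, multiplying $f$ and $B_0$ by a positive constant changes neither the steps nor the ratios. The failure therefore occurs for every prescribed positive value of $f(x_0)$.

A natural safeguard is

$$T_k:=\min\{\widehat R_k,\ f_{l(k)}+e_k\},\qquad e_k\ge0,\quad\sum_ke_k<\infty. \tag{2.2}$$

For $e_k>0$, it still permits reference values above $f_{l(k)}$, which was the purpose of (1.5).

## 3. Convergence Theory

We assume that Algorithm 1 does not stop, so that $g_k\neq0$ for all $k$. The hypotheses listed in [10] are the following, where $\beta,M,\sigma$ are positive constants.

**(H0)** $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}$ for all $k$.

**(H1)** $f\in\mathcal C^2$ is bounded below on $L(x_0):=\{x\mid f(x)\le f(x_0)\}$, and hence on $\mathbb R^n$.

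**(H2)** $\|B_k\|\le M$ for all $k$.

**(H3)** $\|d_k\|\le\sigma\|g_k\|$ for all $k$.

We may take $M,\sigma\ge1$. Directly after this list, [10] also supposes that $L(x_0)$ is bounded, in order to obtain a Lipschitz gradient. We use only the following form of that property.

**(H4)** There is $L_g>0$ with $\|g_{k+1}-g_k\|\le L_g\|x_{k+1}-x_k\|$ for all $k$.

The condition that excludes the cycle of Section 2 is the following.

**(H5)** $f_k\le T_k\le f_{l(k)}+e_k$ for all $k$, where $e_k\ge0$ and $\sum_ke_k<\infty$.

The safeguard (2.2) satisfies (H5) by construction.

**Lemma 3.1.** *Suppose that $f$ is bounded below and (H5) holds. Let $a_k\ge0$, $c>0$ and $C\ge1$ satisfy*

$$p_k\ge ca_k\ \text{ and }\ a_{k+1}\le Ca_k\quad(k\in\mathcal S),\qquad a_{k+1}\le a_k\quad(k\notin\mathcal S).$$

*Then $\sum_{k\in\mathcal S}a_k<\infty$.*

*Proof.* We may assume that $\mathcal S=\{k_0<k_1<\cdots\}$ is infinite. Put

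$$b_i:=a_{k_i},\qquad u_i:=f_{k_i}+\sum_{j\ge i}e_{k_j},\qquad U_i:=\max_{(i-N)_+\le j\le i}u_j.$$

Then $b_{i+1}\le Cb_i$. Unsuccessful iterations do not move the iterate. Hence $f_{k_{i+1}}=f(x_{k_i}+d_{k_i})$, and $f_{l(k_i)}=f_{k_j}$ for some $j$ with $(i-N)_+\le j\le i$. The acceptance test and (H5) now give

$$u_{i+1}\le f_{l(k_i)}+\sum_{j\ge i}e_{k_j}-\mu_1p_{k_i}\le U_i-\mu_1cb_i.$$

In particular, $\{U_i\}$ is nonincreasing. For $i\le j\le i+N$ we have $U_j\le U_i$ and $b_j\ge C^{-N}b_{i+N}$, so

$$U_{i+N+1}=\max_{i\le j\le i+N}u_{j+1}\le U_i-\mu_1cC^{-N}b_{i+N}.$$

Summing over $i$ yields $\mu_1cC^{-N}\sum_{i\ge N}b_i\le(N+1)(U_0-\inf f)<\infty$. □

**Theorem 3.2.** *Suppose that (H0)–(H2) and (H5) hold. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Since $\delta_k\le\delta_0$, (H0) and (H2) give

$$p_k\ge c\delta_k,\qquad c:=\beta\epsilon\min\{1,\epsilon/(M\delta_0)\}.$$

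Lemma 3.1 with $a_k=\delta_k$ and $C=\gamma_3$ shows that $\sum_{k\in\mathcal S}\delta_k<\infty$. Hence $\{x_k\}$ converges.

Also $\delta_k\to0$. Indeed, if $\mathcal S$ is finite, the radii eventually decrease geometrically. If $\mathcal S$ is infinite, then $\delta_k\le\gamma_3\delta_j$ for the last successful index $j<k$, and $j\to\infty$ with $k$.

Since $\nabla f$ is continuous at $\lim x_k$,

$$|f(x_k+d_k)-m_k(x_k+d_k)|\le\delta_k\max_{0\le t\le1}\|\nabla f(x_k+td_k)-g_k\|+\tfrac12M\delta_k^2=o(\delta_k).$$

As $T_k\ge f_k$ and $p_k\ge c\delta_k$, it follows that $\rho_k\ge1-o(1)$. For all large $k$ we thus have $\rho_k\ge\mu_2$, and so $\delta_{k+1}\ge\delta_k>0$. This contradicts $\delta_k\to0$. □

**Theorem 3.3.** *Suppose that (H0)–(H5) hold. Then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (H3) and (H4), $\|g_{k+1}\|\le K\|g_k\|$ with $K:=\max\{\gamma_3,1+L_g\sigma\}$. Put

$$a_k:=\|g_k\|\min\{\delta_k,\|g_k\|\}.$$

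Then $p_k\ge(\beta/M)a_k$ and $a_{k+1}\le K^2a_k$ for all $k$. For $k\notin\mathcal S$, the gradient is unchanged and the radius shrinks, so $a_{k+1}\le a_k$. By Lemma 3.1, $\sum_{k\in\mathcal S}a_k<\infty$.

Since $\|d_k\|\le\sigma\min\{\delta_k,\|g_k\|\}$, we obtain

$$\sum_{k\ge0}\Big|\|g_{k+1}\|^2-\|g_k\|^2\Big|\le\sum_{k\in\mathcal S}(K+1)\|g_k\|\,L_g\|d_k\|\le(K+1)L_g\sigma\sum_{k\in\mathcal S}a_k<\infty.$$

Thus $\|g_k\|$ converges, and its limit is zero by Theorem 3.2. □

We now return to the assumptions of [10].

**Corollary 3.4.** *Suppose that (H0)–(H3) hold and that $L(x_0)$ is bounded, or more generally that $\nabla f$ is Lipschitz continuous on $L(x_0)$. Then $\|g_k\|\to0$ in each of the following cases.*

*(a) $f_k\le T_k\le f_{l(k)}$ for all $k$. This includes $T_k=\min\{\widehat R_k,f_{l(k)}\}$ and $T_k=R_k$.*

*(b) $T_k=\widehat R_k$ and $f(x_0)\le0$.*

*Proof.* If $L(x_0)$ is bounded, then $\nabla^2f$ is bounded on a ball containing it, so $\nabla f$ is Lipschitz continuous on $L(x_0)$.

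(a) Here (H5) holds with $e_k=0$. Since $f_{k+1}\le T_k\le f_{l(k)}$, all iterates lie in $L(x_0)$ by induction. Hence (H4) holds and Theorem 3.3 applies.

(b) Suppose that $f_0,\dots,f_k\le0$. Then $f_k\le f_{l(k)}\le0$, so $0\le\widehat\eta_k\le\eta_k\le1$. It follows that $f_k\le\widehat R_k\le f_{l(k)}$ and $f_{k+1}\le\widehat R_k\le0$. By induction, we are in case (a). □

**Remark 3.5.** Assumption (H4) cannot be removed from Theorem 3.3, even for $T_k=f_k$. Take $n=1$, $B_k=1$, $\delta_0=\gamma_3=1$, $\gamma_2=\frac12$ and $\mu_1<\mu_2$. Prescribe a run in stages $j=0,1,\dots$, where stage $j$ has $2^j$ iterations with $d_k=\delta_k=2^{-j}$. Let $(g_k,\rho_k)=(-1,\mu_1)$ at the last iteration of the stage, and $(g_k,\rho_k)=(-2^{-j},\mu_2)$ at the others.

These data obey (1.2), (2.1), (H0), (H2) and (H3). Each stage advances $x_k$ by $1$ and lowers $f_k$ by at most $2^{1-j}$. Choose a smooth negative function $f'$ with $f'(x_k)=g_k$ and $\int_{x_k}^{x_{k+1}}f'=-\rho_kp_k$. Its primitive $f$ satisfies (H1) and produces this run, but $\limsup|g_k|=1$.

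## 4. Concluding Remarks

The reference value (1.5) does not ensure global convergence, even for strongly convex functions. Under the assumptions of [10], either of two small changes restores $\|g_k\|\to0$: apply NMTRN to $f-f(x_0)$, or cap $\widehat R_k$ at $f_{l(k)}$.

Both changes give up reference values above $f_{l(k)}$, whereas the safeguard (2.2) retains them. Its iterates satisfy $f_k\le f_0+\sum_je_j$, so Theorem 3.3 applies under (H0)–(H3) whenever $\nabla f$ is Lipschitz continuous on this larger level set. We make no claim about the local rates in [10, Theorem 3.10].
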